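# Time Warp Edit Distance between Piecewise Constant Series: a Complexity Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract**: We ask how accurately the Time Warp Edit Distance (TWED) between two piecewise constant series can be obtained from their run values and run lengths. The series are scalar and share a uniform clock, and all numbers are written in binary. Value and time differences are combined by an $\ell_s$ norm. For every fixed rational $s>1$, including the Euclidean case, and every fixed positive rational gap penalty and stiffness, it is NP-hard to compute the distance to within the cost of one clock tick. For the customary choice $s=1$, the exact distance is computable in polynomial time. In both cases there is a fully polynomial approximation scheme.

## I. Introduction

Marteau [1] defines TWED from a gap penalty $\lambda$ and an arbitrary ground distance on (value, time) pairs, in which a stiffness $\gamma$ weighs time. His Proposition 4 concerns a piecewise constant series with $p$ samples and sampling period $\tau$. Keeping only its $m$ segment extremities moves it by at most $\lambda(p-m)+\gamma\tau(2p-m)$. In [2] this is used to estimate the distance between two series from their short descriptions, with an error term linear in their lengths.

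The inequality leaves little room. At least $p-m$ deletions are needed, each costing at least $\lambda+\gamma\tau$, so it is sharp to a factor 3 when $m\le p/2$. We therefore ask what error *any* polynomial time computation on the runs can achieve. For scalar series on a common uniform clock, with an $\ell_s$ ground distance and $s$ a fixed rational, we prove:

1. <u>Proposition 1</u>: for $s>1$ and $\lambda,\gamma>0$, achieving error $\gamma\tau$ is NP-hard, even for nondecreasing series.

2. <u>Proposition 2</u>: for $s=1$, error zero is achievable in polynomial time.

3. <u>Proposition 3</u>: for $s\ge1$, relative error $\varepsilon$ is achievable in time polynomial in the input size and $1/\varepsilon$.

The closest earlier results concern distances without stiffness. On inputs with $r$ runs, edit distance [3] and dynamic time warping [4][5] can be computed in $\tilde O(r^2)$ operations. These algorithms rely on the costs being constant over each pair of runs, which stiffness destroys. Continuous dynamic time warping of scalar polygonal curves is also polynomial [7]. Hardness is known for the much more expressive grammar compression [8]. We know of no earlier NP-hardness result for such a distance between two run-length encoded series, and of no earlier exact TWED algorithm polynomial in that encoding.

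## II. Definitions

Let $A=(a_1,\dots,a_p)$ and $B=(b_1,\dots,b_q)$ be scalar series whose $i$-th samples have time stamp $i\tau$, and put $a_0=b_0=0$. A *run* is a maximal block of equal values. The input lists the value and length of each run, and $r$ is the total number of runs. All input numbers are rationals in binary. The ground distance is

$$d\big((a,t),(b,t')\big)=\big(|a-b|^s+\gamma^s|t-t'|^s\big)^{1/s}.$$

The case $s=1$ is the practical choice of [1]. Dividing the values and $\lambda$ by $\gamma\tau$, we may measure all costs in units where $\gamma\tau=1$. Put $\varphi(c,o)=(|c|^s+|o|^s)^{1/s}$.

*Segment* $i$ joins samples $i-1$ and $i$. Deleting segment $i$ of $A$, deleting segment $j$ of $B$, and matching the two cost respectively

$$\begin{aligned}u_i&=\lambda+\varphi(a_i-a_{i-1},1),\qquad v_j=\lambda+\varphi(b_j-b_{j-1},1),\\ m(i,j)&=\varphi(a_i-b_j,\,i-j)+\varphi(a_{i-1}-b_{j-1},\,i-j).\end{aligned}$$

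A match thus pays for two *sample pairs*, both at *offset* $i-j$. An *alignment* is a sequence of cells $(i,j)$ strictly increasing in both coordinates. It matches these cells and deletes all other segments. Equivalently, it is described by a monotone path from $(0,0)$ to $(p,q)$ in the planar grid, with diagonal steps for matches. The distance $\delta=\delta_{\lambda,\gamma}(A,B)$ is the least cost of an alignment.

This is recursion (1) of [1], with $\lambda$ charged for every deletion. The initialization printed in [1] waives $\lambda$ for leading deletions. We do not adopt that convention, although it would only change a known constant in the proof of Proposition 1.

The *gain* of a cell is $G(i,j)=u_i+v_j-m(i,j)$. Thus $\delta$ equals $\sum u_i+\sum v_j$ minus the largest total gain of an alignment. The triangle inequality for $d$ gives

$$m(i,j)\ge|u_i-v_j|,\qquad G(i,j)\le2\min(u_i,v_j).\tag{1}$$

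For the algorithms, cut $\{1,\dots,\max(p,q)\}$ after $p$, after $q$, and on both sides of the first sample of every run of either series. This gives *knots* $0=e_0<\dots<e_R$ and intervals $I_k=(e_{k-1},e_k]$, with $R=O(r)$. On each *block* $I_k\times I_l$, the gain is a nonincreasing function of $|i-j|$ alone. In an interval with more than one element, every deletion costs $\lambda+1$.

## III. Proposition 1: for $s>1$, computing $\delta_{\lambda,\gamma}$ from the runs is NP-hard

*Proposition 1:* Fix rationals $s>1$, $\lambda>0$ and $\gamma>0$. Given $\tau$ and the runs of two nondecreasing series $A$ and $B$, it is NP-hard to compute a number within $\gamma\tau$ of $\delta_{\lambda,\gamma}(A,B)$.

*Proof:* We show that a tridiagonal quadratic form is hard to minimize over the integers, and then realize this form as the cost of an alignment.

### P1: a hard quadratic form

Given $K$, $N$ in binary, a threshold $\Theta$, and rationals $\alpha_k\in[0,2]$ and $|\beta_k|\le2N$, let

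$$Q(\mu)=\sum_{k=1}^K(\alpha_k\mu_k^2+\beta_k\mu_k)-\sum_{k=2}^K\mu_{k-1}\mu_k .$$

We claim that, for every fixed integer $\rho\ge1$, it is NP-hard to distinguish the following cases.

- **Yes:** $Q(\mu)\le\Theta$ for some $\mu\in\{0,\dots,N-1\}^K$ with $\mu_1\ge1$.
- **No:** $Q(\mu)\ge\Theta+\rho$ for all $\mu\in\{0,\dots,N\}^K$.

Obtaining hardness from simultaneous Diophantine approximation is an idea of Lagarias [9]. We prove the version we need.

Start from positive one-in-three satisfiability [10]: given a nonempty family of triples $S\subset\{1,\dots,n\}$, decide whether some $\zeta\in\{0,1\}^n$ has $\sum_{k\in S}\zeta_k=1$ for every $S$. The polynomial

$$P(\zeta)=\sum_k(\zeta_k-\tfrac12)^2+\sum_S\Big(\sum_{k\in S}\zeta_k-1\Big)^2$$

equals $n/4$ at solutions and is at least $n/4+1$ at all other integer points. Let $E$ be its number of squares, which we may assume large, and let $M=E^4$.

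Define $E$ pairs $(\theta_t,\chi_t)$, namely $(M^{-k},\frac1{2M})$ for each variable $k$ and $(\sum_{k\in S}M^{-k},\frac1M)$ for each triple $S$. For an integer $x$ put

$$\Phi(x)=M^2\sum_{t=1}^E\|\theta_tx-\chi_t\|^2,$$

where $\|\cdot\|$ is the distance to the nearest integer.

Let $z_k\in(-M/2,M/2]$ be congruent to $x/M^{k-1}$ modulo $M$, and let $z_0=0$. Then $x/M^k\equiv z_k/M$ modulo 1, so each $\zeta_k=z_k-z_{k-1}/M$ is an integer. If all $|z_k|\le E+1$, then

$$\Phi(x)=P(z)=P(\zeta)+O(E^3/M)=P(\zeta)+o(1).$$

Otherwise the term of some variable gives $\Phi(x)>E^2$. So if there is no solution, $\Phi(x)\ge n/4+1-o(1)$ for every $x$. If $\zeta$ is a solution, then $x=\sum_k\zeta_kM^{k-1}$ lies in $[1,M^n)$, has all $z_k\in[0,2]$, and gives $\Phi(x)=n/4+o(1)$.

Now put $N=2M^n$ and $\kappa_t=1+\theta_t$. On the ordered variables $x_0,y_1,x_1,\dots,y_E,x_E\in\{0,\dots,N\}$ define

$$Q_0=\sum_{t=1}^E\frac{(y_t-\kappa_tx_{t-1}+\chi_t)^2+(y_t-\kappa_tx_t+\chi_t)^2}{2\kappa_t}.$$

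Up to a known additive constant, $Q_0$ has the required form. If $x_{t-1}\ne x_t$, the $t$-th term is at least $\kappa_t/4\ge1/4$. If all $x_t$ equal $x$, that term is at least $\|\theta_tx-\chi_t\|^2/\kappa_t$. When $1\le x<M^n$, equality holds for some $y_t\in\{0,\dots,N-1\}$.

Since $\kappa_t=1+O(1/M)$, the minimum of $M^2Q_0$ is at most $n/4+1/4$ for a solvable instance and at least $n/4+3/4$ otherwise.

Finally, place $2\rho M^2$ independent copies in a row. Separate consecutive copies by a new variable $z$, with the term $z(2N-x-x')$, where $x,x'$ are its neighbours. This term is nonnegative and vanishes at $z=0$. The gaps add up to $\rho$, proving the claim. □

### P2: the two series

Constants in $O(\cdot)$ now depend only on $s$. Put $Z=KN$ and $L=Z^4$, where $Z$ may be assumed large. We work in units where $\gamma\tau=1$, with gap penalty $\lambda=6L$, and rescale at the end.

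The construction uses an integer $J\ge1$ depending only on $s$, and reals $\sigma_k\in[-\frac14,\frac14]$ and $\eta_k=O(Z)$. They are chosen in P5.

Form a list of runs by writing

$$S_k,\ X_{k,0},\ Y_{k,1},\ X_{k,1},\ \dots,\ Y_{k,2J},\ X_{k,2J}$$

for $k=1,\dots,K$, followed by $S_{K+1}$. The $S$-runs have length $2N$ and the others have length $N$. The series $A$ consists of $L$ zeros followed by the $X$-runs in order. The series $B$ consists of the $S$-runs and $Y$-runs in order. Give the runs the labels

$$f(X_{k,t})=\begin{cases}5&t\text{ even}\\4&t\text{ odd,}\end{cases}\qquad g(Y_{k,t})=\begin{cases}\frac12-\sigma_k&t\text{ even}\\ \frac12+\sigma_k&t\text{ odd,}\end{cases}\qquad g(S_k)=0.$$

The value of $S_1$ is $L^3$, and values increase along the list. If a run $X$ of $A$ and a run $Y$ of $B$ (possibly an $S$-run) are neighbours in the list, their value difference $c>0$ is defined by

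$$\varphi(c,L)=L\big(f(X)-g(Y)\big)+\eta(X,Y).$$

Here $\eta(X_{k,0},S_k)=\eta_k$, and $\eta=0$ for all other neighbours. The right side lies in $[3L,6L]$, so $2L\le c\le6L$.

For a sample pair in listed runs $X,Y$, define its *reduced cost* as its cost minus $L(f(X)-g(Y))$. Its offset is $L+\xi$ with $\xi=O(Z)$.

**1st Case:** $X$ and $Y$ are not neighbours. They are at least three places apart, so their values differ by at least $6L$. The reduced cost is at least $L$.

**2nd Case:** $X$ and $Y$ are neighbours. Put $\omega(x)=x^{1-s}$ and $w(X,Y)=\omega(f(X)-g(Y))$. We have $\partial\varphi/\partial o=(o/\varphi)^{s-1}$, and $\partial^2\varphi/\partial o^2=O(1/L)$ in the relevant range. By Taylor's formula, the reduced cost is

$$\eta(X,Y)+w(X,Y)\,\xi+O(Z^2/L).\tag{2}$$

All neighbouring pairs that involve an $S$-run have the same weight $w_0=\omega(5)$.

### P3: optimal alignments are regular

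Call an alignment *regular* if:

- it matches the cell $(L+1,1)$;
- every later deletion removes a segment with both ends in one $S$-run;
- every sample pair of a later match lies in neighbouring runs.

We first describe these alignments. Deletions shorten $S_k$ to some length $N_k\ge1$, and the shortened $B$ is paired sample by sample with the $X$-runs. Let $\mu_k$ samples of $X_{k,0}$ be paired with $S_k$. Its other $N-\mu_k$ samples are paired with $Y_{k,1}$, whose other $\mu_k$ samples are paired with $X_{k,1}$, and so on. Hence

$$N_k=N-\mu_{k-1}+\mu_k\quad(1\le k\le K+1),\qquad\text{with }\mu_0=N,\ \mu_{K+1}=0.$$

Call $\mu\in\{0,\dots,N\}^K$ *admissible* if all $N_k\ge1$. Every admissible vector arises from a regular alignment. The all-ones vector and the Yes witnesses of P1 are admissible.

A regular alignment costs $O(L^2)$. Segment $L+1$ of $A$ and segment 1 of $B$ have deletion cost at least $L^3$, while all other deletion costs are $O(L)$. By (1), an optimal alignment must match these two segments to each other. It therefore deletes the first $L$ segments of $A$.

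Consider the remaining $O(Z)$ segments. Let $f_i$ be the sum of the labels at the two ends of segment $i$ of $A$, and define $g_j$ likewise for $B$. Subtract $Lf_i-\lambda-1$ from the cost of the operation that uses segment $i$, and $\lambda+1-Lg_j$ from the cost of the operation that uses segment $j$. This changes all total costs by the same known constant. The new costs are as follows.

- A match costs the sum of the reduced costs of its two sample pairs.
- A deletion in $A$ costs $u_i+\lambda+1-Lf_i\ge2L$.
- A deletion in $B$ costs $v_j-\lambda-1+Lg_j$. This is zero inside an $S$-run and at least $L/2$ elsewhere.

Each term (2) is $O(Z)$. The new total is therefore $O(Z^2)$ for a regular alignment and at least $L/2-O(Z^2)$ for any other. So every optimal alignment is regular. □

### P4: the cost of a regular alignment

Drop the error terms in (2), which total $O(Z^3/L)=O(1/Z)$.

For a match, $-\xi$ is the number of earlier deletions in $B$. After the deletions in $S_1,\dots,S_k$, the value of $\xi$ is

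$$\xi_k=-\sum_{h\le k}(2N-N_h)=\mu_k-(k+1)N.$$

Since $w_0>0$, the best placement for a given $\mu$ deletes the earliest segments inside each $S$-run. Put

$$W_k^-=\sum_{t=1}^{2J}w(X_{k,t-1},Y_{k,t}),\qquad W_k^+=\sum_{t=1}^{2J}w(X_{k,t},Y_{k,t}).$$

In the sample-by-sample pairing, assign the value $\xi_k$ to pairs whose $B$-sample lies in $S_k$ or in some $Y_{k,t}$. The sum of $\eta+w\xi$ over all pairs is then

$$\Sigma(\mu)=w_0\sum_{k=1}^{K+1}N_k\xi_k+\sum_{k=1}^K\Big[\big(W_k^-(N-\mu_k)+W_k^+\mu_k\big)\xi_k+\eta_k\mu_k\Big].$$

The matches after $(L+1,1)$ pay for each pair twice, with three corrections:

- the first pair is paid for once, which subtracts $\eta_1+w_0\xi_1$;
- the last pair is paid for once, which subtracts $w_0\xi_{K+1}$;
- for $2\le k\le K+1$, the match entering $S_k$ still has $\xi=\xi_{k-1}$, which adds $w_0(\xi_{k-1}-\xi_k)$.

The corrections telescope to $-\eta_1-2w_0\xi_{K+1}$, which does not depend on $\mu$. Thus, for an explicit constant $C_0$,

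$$\delta=C_0+2\min_{\mu\text{ admissible}}\Sigma(\mu)+O(1/Z).\tag{3}$$

The quadratic part of $\Sigma$ is

$$\sum_{k=1}^K(w_0+W_k^+-W_k^-)\mu_k^2-w_0\sum_{k=2}^K\mu_{k-1}\mu_k.$$

The linear coefficient of $\mu_k$ is $\eta_k$ plus a quantity of size $O(Z)$ that does not depend on $\eta_1,\dots,\eta_K$. □

### P5: choice of the parameters

Let $\psi(x)=\omega(4-x)-\omega(5-x)$. The labels give

$$W_k^+-W_k^-=J\big(\psi(\tfrac12+\sigma_k)-\psi(\tfrac12-\sigma_k)\big).$$

Because $s>1$, the function $\omega$ is strictly convex and $\psi'>0$ on $[\frac14,\frac34]$. This is the step that fails for $s=1$.

Fix $J\ge w_0/(\psi(\frac34)-\psi(\frac14))$. Since $|\alpha_k-1|\le1$, we can choose $\sigma_k\in[-\frac14,\frac14]$ with $W_k^+-W_k^-=w_0(\alpha_k-1)$. Then choose $\eta_k=O(Z)$ so that the linear coefficient of $\mu_k$ is $w_0\beta_k$. Now $\Sigma-w_0Q$ is constant, and (3) becomes

$$\delta=C+2w_0\min_{\mu\text{ admissible}}Q(\mu)+O(1/Z).$$

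There are $O(K)$ runs, and $L$ has polynomially many bits. The numbers $\sigma_k$ (by bisection), $\eta_k$, $C$ and the run values can be computed to polynomially many bits in polynomial time. Round the run values to within $L^{-2}$. As there are $O(L)$ samples, this changes the cost of every alignment by $O(1/L)$.

Take $\rho\ge2/w_0$. The Yes and No cases then give ranges for $\delta-C$ separated by $4-o(1)$, so an estimate with error at most 1 distinguishes them.

To return to the prescribed $\lambda$ and $\gamma$, set $\tau=\lambda/(6L\gamma)$ and multiply all values by $\gamma\tau$. The allowed error becomes $\gamma\tau$. □

## IV. Proposition 2: for $s=1$, $\delta_{\lambda,\gamma}$ is computable exactly from the runs

*Proposition 2:* Let $s=1$. Given $\lambda\ge0$, $\gamma>0$, $\tau>0$ and the runs of $A$ and $B$, the distance $\delta_{\lambda,\gamma}(A,B)$ can be computed exactly in polynomial time.

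*Proof:* On the block $I_k\times I_l$ we now have $G(i,j)=G_{kl}-2|i-j|$ for a constant $G_{kl}$. For $e_k\le p$ and $0\le y\le q$, let $V(k,y)$ be the largest gain of an alignment inside $[1,e_k]\times[1,y]$. We need its value at $e_k=p$, $y=q$.

A *route* is a nondecreasing sequence $\ell=(l_1,\dots,l_{k-1})$ in $\{1,\dots,R\}$. Put $l_0=1$ and $l_k=R$. An alignment *follows* $\ell$ if it uses only blocks $I_h\times I_l$ with $l_{h-1}\le l\le l_h$. Let $V_\ell(k,y)$ be the largest gain under this restriction.

### P1: $V_\ell(k,y)$ is computable in polynomial time

A function $\Psi:\mathbb Z^n\to\mathbb Q\cup\{+\infty\}$ is *$L^\natural$-convex* if, with coordinatewise rounding,

$$\Psi(z)+\Psi(z')\ge\Psi\big(\lceil\tfrac{z+z'}2\rceil\big)+\Psi\big(\lfloor\tfrac{z+z'}2\rfloor\big)\quad\text{for all }z,z'.$$

We use three standard facts [11, Chapter 7 and Section 10.3].

- Sums of convex functions of single coordinates and of differences of two coordinates are $L^\natural$-convex. Interval constraints on these quantities are allowed.
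- Minimizing over some coordinates preserves $L^\natural$-convexity.
- Suppose the domain lies in $[0,U]^n$ and is given by such constraints. Given a feasible point and a value oracle, a minimizer can be found with a number of operations and oracle calls polynomial in $n$ and $\log U$.

Describe an alignment by the number $F(t)$ of its cells with $i\le t$ and the number $H(t)$ with $j\le t$. Both functions start at 0, have increments in $\{0,1\}$, and agree at $e_R$. Moreover, $F$ is constant from $e_k$ on and $H$ from $y$ on. Every such pair describes exactly one alignment, and

$$\sum_{\text{cells}}|i-j|=\sum_t|F(t)-H(t)|.$$

The alignment follows $\ell$ exactly when

$$H(e_{l_h-1})\le F(e_h)\le H(e_{l_h})\qquad(1\le h<k).\tag{4}$$

In that case, an allowed block $I_h\times I_l$ contains

$$\min\{F(e_h),H(e_l)\}-\max\{F(e_{h-1}),H(e_{l-1})\}$$

cells. By (4), the route determines which argument attains each minimum and maximum. So the negative gain is $2\sum_t|F(t)-H(t)|$ plus a linear function of the values at the knots. Together with the constraints, it is $L^\natural$-convex.

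Treat $y$ as an extra knot and minimize over all values away from the knots. This leaves an $L^\natural$-convex function of $O(R)$ variables in $[0,e_R]$, for which zero is feasible. It remains to evaluate this function.

Between consecutive knots $e<e'$, feasible end values confine $F(t)$ between

$$F^-(t)=\max\{F(e),F(e')-e'+t\}\quad\text{and}\quad F^+(t)=\min\{F(e'),F(e)+t-e\}.$$

Define $H^\pm$ likewise. Then

$$|F-H|\ge\max\{0,\ F^--H^+,\ H^--F^+\}.\tag{5}$$

Equality holds at every $t$ for

$$F=\min\{F^+,\max(F^-,H^-)\},\qquad H=\min\{H^+,\max(F^-,H^-)\}.$$

These functions have the prescribed end values. Their increments lie in $\{0,1\}$, because minima and maxima preserve this property. The right side of (5) has a bounded number of linear pieces, so its sum over $t$ is computable in polynomial time. □

### P2: polynomially many routes suffice and can be found

The monotonicity argument below is that of Topkis [12]. Keeping one route per interval of endpoints follows the intervals of optimality used for geometric shortest paths [13].

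Let $U_h(y,y')$ be the largest gain inside $I_h\times(y,y']$. Then

$$V(k,y)=\max_{0=y_0\le\dots\le y_k=y}\ \sum_{h=1}^kU_h(y_{h-1},y_h).\tag{6}$$

For $y\le z\le z'\le y'$, a grid path from $(e_{h-1},y)$ to $(e_h,y')$ shares a node with every path from $(e_{h-1},z)$ to $(e_h,z')$. Exchanging their tails gives

$$U_h(y,y')+U_h(z,z')\le U_h(y,z')+U_h(z,y').$$

Consequently, if two sequences are optimal in (6) for endpoints $y\le y'$, their coordinatewise minimum is optimal for $y$ and their maximum is optimal for $y'$. There is therefore a least optimal sequence $(y_h^*)$, and it is nondecreasing in $y$. Its prefix is the least optimal sequence for $(k-1,y_{k-1}^*)$.

Let $\ell(k,y)$ be the route whose $h$-th entry is the least $l\ge1$ with $y_h^*\le e_l$. An optimal alignment obtained from $(y_h^*)$ follows this route.

Conversely, suppose an optimal alignment follows a route $\ell$. For $h<k$, let $y_h$ be the largest $j$ among its cells with $i\le e_h$, or 0 if there is none. This sequence is optimal in (6), so $y_h^*\le y_h\le e_{l_h}$. Hence $\ell(k,y)$ is the coordinatewise least route with $V_\ell(k,y)=V(k,y)$.

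Put $\mathcal L_k=\{\ell(k,y):0\le y\le q\}$. This is a chain in $\{1,\dots,R\}^{k-1}$, so it has at most $R^2$ members. Each extends a member of $\mathcal L_{k-1}$ by one entry.

Given $\mathcal L_{k-1}$ and $y$, apply P1 to these at most $R^3$ extensions. The largest value is $V(k,y)$, and the least route attaining it is $\ell(k,y)$. By monotonicity, at most $R^2$ binary searches on $y$ find all of $\mathcal L_k$. Starting from the empty route for $k=1$, we reach $e_k=p$ in polynomial time. □

This removes the term linear in the lengths from the estimate of [2]. Indeed, if $\overline A,\overline B$ are piecewise constant approximations of arbitrary series $A,B$ on the common clock, Propositions 1 and 2 of [1] give

$$|\delta(A,B)-\delta(\overline A,\overline B)|\le2\sum_i|a_i-\overline a_i|+2\sum_j|b_j-\overline b_j|,$$

and $\delta(\overline A,\overline B)$ can now be computed from the runs.

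## V. Proposition 3: for every $s$, the relative error can be made arbitrarily small

*Proposition 3:* Fix a rational $s\ge1$. Given $\lambda\ge0$, $\gamma>0$, $\tau>0$, $\varepsilon\in(0,1)$ and the runs of $A$ and $B$, a number within $\varepsilon\delta$ of $\delta$ can be computed in time polynomial in the input size and $1/\varepsilon$.

*Proof:* We keep a sparse set of nodes on block boundaries, as Xi and Kuszmaul [6] do for dynamic time warping. Equality of $A$ and $B$ is tested directly. Otherwise $\delta$ has positive lower and upper bounds of polynomial bit length. By trying all powers of two in the corresponding range and keeping the best result, we may assume that we know $D\in[\delta,2\delta]$.

Put $\nu=\lambda+1$ and $\Delta=\lceil\varepsilon D/(32R\nu)\rceil$. Every deletion costs at least $\nu$, so an optimal path stays in the band $|x-y|\le D/\nu$. Define:

- a *mark* as a knot or a multiple of $\Delta$;
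- a *portal* as a grid node with one coordinate a knot, the other a mark, and $|x-y|\le D/\nu+\Delta$;
- a *listed offset* as a difference of two knots, or a multiple of $\Delta$ of absolute value at most $D/\nu$.

There are $O(R^2/\varepsilon)$ portals and listed offsets. Join distinct portals $(x,y)\le(x',y')$ that lie in a common rectangle $[e_{k-1},e_k]\times[e_{l-1},e_l]$. The weight of this edge is the largest gain, possibly zero, obtainable in $(x,x']\times(y,y']$ on a single listed diagonal. Every path in this acyclic graph describes an alignment.

Cut an optimal grid path wherever it first reaches a knot in either coordinate. This gives at most $2R$ parts, each within one block. Suppose a part has $n\ge1$ matches, and choose one of largest gain. The diagonal through that cell has at least $n$ cells in the rectangle spanned by the part, all with the same gain. So we may assume that each part uses a single diagonal, with offset at most $D/\nu$ in absolute value.

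Round the coordinates of the cut nodes down to marks. This preserves their order and makes them portals. A block consisting of a single cell loses nothing, and its offset is listed.

In any other block, gains are at most $2\nu$ by (1). Rounding the end node loses at most $\Delta-1$ cells, since one of its coordinates is a knot. Rounding the offset toward zero to a multiple of $\Delta$ loses at most $\Delta-1$ further cells and does not reduce the gain per cell. The total loss is at most

$$2R\cdot2(\Delta-1)\cdot2\nu\le\varepsilon D/4\le\varepsilon\delta/2.$$

A longest path in the portal graph therefore gives the required estimate. Polynomially many bits of precision keep the numerical error below $\varepsilon\delta/2$. □

## VI. Conclusion

We have studied how far the down-sampling error of [1] can be reduced by computing directly on the runs. For scalar series on a common uniform clock, with an $\ell_s$ ground distance and fixed rational $s$, the error achievable in polynomial time:

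- is zero when $s=1$;
- is at most $\varepsilon\delta$ for every $s\ge1$, at a cost polynomial in $1/\varepsilon$;
- cannot be brought down to $\gamma\tau$ when $s>1$ and $\lambda,\gamma>0$, unless P = NP.

The hard instances have exponentially long runs, as is to be expected from the $O(pq)$ dynamic program. We have not optimized the degrees of the polynomials. The case $s=\infty$ and the case $s=1$ with unequal sampling rates remain open.

## References

[1] P.-F. Marteau, Time Warp Edit Distance, arXiv:0802.3522, 2008.

[2] P.-F. Marteau, Time warp edit distance with stiffness adjustment for time series matching, *IEEE TPAMI* 31(2), 2009; arXiv:cs/0703033.

[3] R. Clifford, P. Gawrychowski, T. Kociumaka, D. Martin, P. Uznański, RLE edit distance in near optimal time, *MFCS*, 2019.

[4] V. Froese, B. Jain, M. Rymar, M. Weller, Fast exact dynamic time warping on run-length encoded time series, arXiv:1903.03003.

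[5] I. Boneh, S. Golan, S. Mozes, O. Weimann, Near-optimal dynamic time warping on run-length encoded strings, arXiv:2302.06252.

[6] Z. Xi, W. Kuszmaul, Approximating dynamic time warping distance between run-length encoded strings, arXiv:2207.00915.

[7] K. Buchin, A. Nusser, S. Wong, Computing continuous dynamic time warping of time series in polynomial time, arXiv:2203.04531.

[8] Y. Lifshits, Processing compressed texts: a tractability border, *CPM*, 2007.

[9] J. C. Lagarias, The computational complexity of simultaneous Diophantine approximation problems, *SIAM J. Comput.* 14, 1985.

[10] M. R. Garey, D. S. Johnson, *Computers and Intractability*, Freeman, 1979, problem LO4 (due to T. J. Schaefer).

[11] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

[12] D. M. Topkis, Minimizing a submodular function on a lattice, *Operations Research* 26, 1978.

[13] J. S. B. Mitchell, C. H. Papadimitriou, The weighted region problem, *J. ACM* 38, 1991.
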